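# When Does a Common-Gain Distributed Observer Need Fast Switching? A Trichotomy for Large Undirected Markovian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the standard projection-based distributed observer with a common coupling gain $\gamma$. The networks are undirected and have polynomial growth, and their links fail and recover as independent Markov chains with dwell time $T$. We ask which almost sure convergence rates can be guaranteed independently of the number of agents. Suppose that the plant is written in a modal form, which is possible for arbitrary sensors when each eigenvalue has one Jordan block. We prove that the damping guaranteed to a mode is then zero, or of order $\min\{\gamma,1/T\}$, or of order $\gamma$ up to a logarithmic factor. The first case occurs exactly when agents can be arbitrarily far from the sensors of the mode. The other two are separated by the exponential extinction of a contact process that depends on neither $\gamma$ nor $T$. This yields a necessary and sufficient condition under which a size-independent gain can replace fast switching. Sufficient conditions of the same kind are proved for general plants with local joint observability. On a square grid with slow switching, a bounded gain suffices if the links are reliable enough, whereas a gain exponential in the number of agents is needed if they are unreliable enough.

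## 1. Introduction

Distributed state estimation is a basic task in sensor networks and in cooperative control (Olfati-Saber, 2007; Su and Huang, 2012). Each agent measures part of a plant and must recover the whole state with the help of its neighbours. Existing designs differ in how the sensing is spread over the network. Some agents may observe the whole plant (Su and Huang, 2012), each neighbourhood may do so, or only the network as a whole (Mitra and Sundaram, 2018). For the last case, Kim, Lee and Shim (2020) introduced an observer that each agent builds from its own Kalman decomposition. Its only shared parameter is a coupling gain.

On time-varying networks, a large gain suffices if the graph is always strongly connected (Wang, Liu and Morse, 2020). Joint connectivity suffices if the plant is neutrally stable (Liu and Huang, 2022). Wang and Guay (2023) treated unstable plants on disconnected networks. They combined a large gain with fast switching, by an averaging argument in the tradition of Stilwell, Bollt and Roberson (2006), and named Markovian switching as an intended application. Other approaches change the observer, for example by exchanging the age of information (Mitra et al., 2020) or by transforming the network (Xu et al., 2024).

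Recent work has sharpened these results. Chen, Liu and Huang (2026) gave a tolerable degree of instability for leader-following problems in terms of products of projections. Under a commutativity assumption, Koo, Lee and Shim (2026) showed that the observer is stable exactly when the coupling alone damps each mode faster than the mode grows. They also showed that a large gain works without fast switching if the whole network becomes strongly connected at bounded intervals. Do and Lee (2026) studied a discrete-time observer with random activations and random links.

These results concern one network at a time, which hides the role of the switching speed when links fail independently. All links of a given network are occasionally on together, so some gain always works. However, a bounded-degree network is connected for a fraction of time that is exponentially small in its size. The relevant question is whether a gain that does not grow with the network can replace fast switching.

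This paper answers that question for undirected networks of polynomial growth with independent Markov links. The answer is given by an epidemic. It spreads within the current connected components, and it is cured in every component that observes the plant. The contributions are as follows.

1. For general plants that are jointly observable within a fixed radius, the damping is at least of order $\min\{\gamma,1/T\}$, uniformly in the network size. If the epidemic dies out exponentially fast, the damping is at least of order $\gamma$, up to a logarithmic factor (Theorem 1).
2. For plants in modal form, these bounds have a converse. If the epidemic of a mode does not die out exponentially fast, no gain guarantees more damping than a constant times $1/T$ (Theorem 2). No symmetry of the graph is assumed, and critical epidemics are covered.
3. For such plants we obtain an exact criterion for the necessity of fast switching, and the admissible dwell time up to constant factors (Theorem 3).

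The epidemic is a relative of the contact process (Harris, 1974), whose version with dynamic edges was studied by Linker and Remenik (2020). The closest analogue of our criterion that we know is the theorem that the time constant of first-passage percolation is positive exactly when the zero-cost edges are subcritical (Kesten, 1986). The proofs borrow the finite-size criterion of Hammersley (1957), fractional moments as used by Aizenman and Molchanov (1993), and the entropy coupling of Marton (1986). The main new step is Lemma 8. It inserts repair periods into Marton's coupling, and so turns a rare survival event into a bound that holds along almost every switching signal.

Section 2 gives the model, the assumptions and the lemmas. Section 3 contains the main results. Section 4 works out two examples, and Section 5 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $|W|$ is the cardinality of a set $W$. $B(i,r)$ is the set of agents at graph distance at most $r$ from $i$. We write $\mathbb E[X;\mathcal A]$ for $\mathbb E[X1_{\mathcal A}]$. The letters $c,\bar c$ denote positive constants that may change from line to line. All constants may depend on the plant and on the family of networks, but not on the individual network, on $\gamma$ or on $T$.

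## 2. Problem Formulation and Assumptions

The plant and the measurements are
$$\dot x=Ax,\qquad y_i=C_ix,\qquad i\in\mathcal V=\{1,\dots,N\},\tag{1}$$
with $x\in\mathbb R^n$. Let $U_i$ be the unobservable subspace of $(C_i,A)$, and let $M_i$ be the orthogonal projection onto $U_i$. A set $W\subset\mathcal V$ is *observable* if $\bigcap_{i\in W}U_i=\{0\}$, and *blind* otherwise.

The possible links form a connected undirected graph on $\mathcal V$. During *slot* $s$, which is the interval $[(s-1)T,sT)$, link $e$ is on if $\omega_s(e)=1$ and off if $\omega_s(e)=0$. A path is *open* if its links are on. The connected components formed by the links that are on are called *clusters*, and $K_i$ is the cluster of $i$ in the slot under consideration.

A *network* $\mathcal G$ consists of the graph, the matrices $C_i$ and the law of the links. We fix $A$ and a family $\mathfrak F$ of networks whose output matrices come from one finite list. The objective is to achieve $\hat x_i(t)-x(t)\to0$ almost surely, with a gain and an exponential rate that are common to all $\mathcal G\in\mathfrak F$.

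The constants in the following assumptions are the same for all networks of the family.

**Assumption 1.** There are $D,d\ge1$ such that $|B(i,r)|\le Dr^d$ for all $i$ and all $r\ge1$.

**Assumption 2.** The processes $(\omega_s(e))_{s\ge0}$ are independent stationary two-state Markov chains. All their transition probabilities are at least $p_0>0$.

**Assumption 3.** There is an integer $R\ge1$ such that every ball $B(i,R)$ is observable.

**Remark 1.** Assumption 1 bounds the degrees by $D$. It holds for agents placed in $\mathbb R^d$ with bounded density and bounded communication range. In Assumption 2, different links may have different transition matrices. Every link almost surely has arbitrarily long outages. The time averages of the Laplacian therefore do not converge uniformly in the starting time, as the averaging proof of Wang and Guay (2023) requires.

**Remark 2.** We generate the links by $\omega_s(e)=u_s(e)(\omega_{s-1}(e))$. Here $u_s(e):\{0,1\}\to\{0,1\}$ is a random map whose two values are drawn independently from the two rows of the transition matrix. The maps are independent, and each is constant with probability at least $p_0^2$. The common law of the collections $u_s=(u_s(e))_e$ is denoted by $\pi$.

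**Definition 1.** A *chain* of length $k$ from $i$ is a sequence of agents $i=i_0,i_1,\dots,i_k$ such that, for $s=1,\dots,k$, the agents $i_{s-1}$ and $i_s$ lie in the same blind cluster $K^s$ of slot $s$. Its *size* is $\sum_s|K^s|$. The *epidemic* $\xi^i_k$ is the set of endpoints of these chains. Put
$$q_k=\sup_{\mathcal G,i}\mathbb P(\xi_k^i\ne\emptyset),\qquad \mu_k=\sup_{\mathcal G,i,\omega_0}\mathbb E\big[|\xi^i_k|\mid\omega_0\big].$$
The family is *subcritical* if $q_k\le\bar c\,e^{-ck}$ for some $c,\bar c>0$ and all $k$. It is *fragmented* if the clusters of slot 1 satisfy $\sup_{\mathcal G,i,\omega_0}\mathbb E[|K_i|^2\mid\omega_0]<\infty$.

Neither property involves $\gamma$ or $T$.

Let $\mathcal N_i(t)$ be the set of agents joined to $i$ by a link that is on at time $t$. The analysis concerns the switched system
$$\dot z_i=Az_i+\gamma M_i\sum_{j\in\mathcal N_i(t)}(z_j-z_i),\qquad z_i\in U_i,\tag{2}$$
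with $\gamma>0$. We write it as $\dot z=(A_u-\gamma H(t))z$ on $U_1\times\dots\times U_N$. The operator $H$ is symmetric, $\|H\|\le2D$, and
$$z^{\top}Hz=\sum_{\{i,j\}\text{ on}}\|z_i-z_j\|^2 .$$
Let $\bar H$ be its value when all links are on. We recall the following result.

**Lemma 1** (Furstenberg and Kesten, 1960; Gerencsér, Michaletzky and Orlovits, 2008). *For a bounded stationary ergodic sequence of square matrices $X_s$, the exponent $\lim_k k^{-1}\ln\|X_k\cdots X_1\|$ exists almost surely and is deterministic. If the matrices have a common block triangular form, it equals the largest exponent of the diagonal blocks.*

Hence the transition matrix $\Psi(t)$ of (2) has an almost sure exponent
$$\Lambda=\Lambda(\mathcal G,\gamma,T)=\lim_{t\to\infty}t^{-1}\ln\|\Psi(t)\|.$$
We first establish two lemmas on the epidemic. In them, "past" refers to the link states of the earlier slots.

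**Lemma 2.** *Under Assumptions 1–3, $\mathcal V$ can be partitioned into connected observable sets, called cells, with at most $b=D(2R)^d$ agents each. Call a cell full in a slot if all links inside it are on. Let $p\ge p_0$ be a lower bound for the transition probabilities into the state $1$.*

1. *Let $\mathcal B_i(m)$ be the event that $|K_i|\ge m$ and no open path with fewer than $m$ links joins $i$ to a full cell. Then*
$$\mathbb P(\mathcal B_i(m)\mid\text{past})\le(1-p^{Db})^{m/b}.\tag{3}$$
*The same bound holds for the event that $K_i$ is blind and $|K_i|\ge m$.*

2. *Let $Y^i_k$ be the largest size of a chain of length $k$ from $i$, or $0$ if there is none. There are $c_1>0$ and $c_2\ge1$ such that*
$$\mathbb P(Y_k^i>c_2k+y\mid\omega_0)\le e^{-k-c_1y},\qquad y\ge0.\tag{4}$$

*Proof:* Choose a maximal set of centres with mutual distances greater than $2R$. Assign each agent to its nearest centre, breaking ties by a fixed order of the centres. Each cell contains the ball of radius $R$ about its centre and lies in the ball of radius $2R$. It is connected, because a shortest path from an agent to its centre stays in the cell.

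Given the past, the links are independent and each is on with probability at least $p$. Discover the agents of $K_i$ one at a time, starting from $i$, by inspecting links that leave the discovered set. Whenever the first agent of a cell is discovered, inspect all links inside that cell. None of them has been inspected before, so the cell is full with conditional probability at least $p^{Db}$.

The first $m$ discovered agents meet at least $m/b$ cells, and each of these agents is joined to $i$ by an open path with fewer than $m$ links. This gives (3). A blind cluster meets no full cell, which gives the second claim of part 1.

It follows that $\mathbb E[|K_i|e^{c_1|K_i|};K_i\text{ blind}\mid\text{past}]\le\bar c$ for some $c_1>0$. Condition successively, starting with the last slot. The expected sum of $e^{c_1\cdot\text{size}}$ over all chains of length $k$ from $i$ is then at most $\bar c^{\,k}$. Markov's inequality gives (4). $\Box$

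All clusters of a chain from $i$ of size $y$ lie in $B(i,y)$. We use this fact repeatedly.

**Lemma 3.** *Under Assumptions 1–3, the family is subcritical if and only if $\mu_k<1$ for some $k$, and then $\mu_k\to0$. If it is not subcritical, then $q_k\ge ck^{-2d}$ for all large $k$.*

*Proof:* The epidemic started from a set is the union of the epidemics started from its members. The Markov property therefore gives $\mu_{k+k'}\le\mu_k\mu_{k'}$. Also $q_k\le\mu_k$, and $\mu_1<\infty$ by Lemma 2. Thus, if some $\mu_k<1$, both sequences decay exponentially.

Now fix $\mathcal G$, $i$ and $\omega_0$. Let $B=B(i,2c_2k)$, and let $F$ be the set of links with an endpoint in $B$. By (4) and Assumption 1,
$$\mathbb E\big[|\xi^i_{2k}|;\,Y^i_{2k}>2c_2k\mid\omega_0\big]\le\bar c\,k^de^{-2k}.$$

Drive a stationary copy $\tilde\omega$ of the links by the same maps $u_s$. Except with probability at most $|F|(1-p_0^2)^k$, the two copies agree on $F$ from slot $k$ onwards. Suppose that they agree, that $Y^i_{2k}\le2c_2k$, and that $\xi^i_{2k}\ne\emptyset$. Then $\xi^i_{2k}\subset B$, and the second half of any chain is a chain of length $k$ for $\tilde\omega$ that starts in $B$. Such a chain exists with probability at most $|B|q_k$. Hence
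$$\mu_{2k}\le\bar c\,k^{2d}q_k+o(1).$$

If the family is subcritical, the right side tends to zero. If it is not, then $\mu_{2k}\ge1$ for all $k$, which gives the lower bound on $q_k$. $\Box$

The next three lemmas give stability estimates for (2).

**Lemma 4.** *Let Assumption 1 hold and let $\ell\ge1$. Suppose that each agent of a set $W$ is joined to all agents of some observable set by open paths with at most $\ell$ links. Then $z^{\top}Hz\ge c\,\ell^{-d-1}\|z\|^2$ for every $z$ supported on $W$.*

*Proof:* Fix $i\in W$. Its observable set contains an observable subset $J$ with $|J|\le n$. Since the list of sensors is finite, $\sum_{j\in J}\|(I-M_j)v\|^2\ge c\|v\|^2$ for all $v$. As $(I-M_j)z_j=0$, we obtain
$$c\|z_i\|^2\le\sum_{j\in J}\|z_i-z_j\|^2\le n\ell\sum_{\{j,j'\}\subset B(i,\ell),\ \text{on}}\|z_j-z_{j'}\|^2 .$$
Sum over $i\in W$. Each link is counted at most $D\ell^d$ times. $\Box$

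In particular, Assumptions 1 and 3 give $\bar H\ge hI$, with $h>0$ independent of the network.

Put $a=\|A\|$ and $w=e^{-at}z$. Then
$$\dot w=(A_u-aI-\gamma H)w,\qquad \tfrac{d}{dt}\|w\|^2\le-2\gamma\,w^{\top}Hw.\tag{5}$$

**Lemma 5.** *Under Assumptions 1–3, $\Lambda\le a-c\min\{\gamma,1/T\}$ for all $\gamma\ge a$ and $T>0$.*

*Proof:* Consider a slot that starts at time $0$, and condition on the past. Since $\|w\|$ does not increase and $a\le\gamma$, we have $\|w(t)-w(0)\|\le4D\gamma t\|w(0)\|$. Therefore
$$w(t)^{\top}Hw(t)\ge w(0)^{\top}Hw(0)-16D^2\gamma t\|w(0)\|^2 .$$

Moreover, $\mathbb E[H\mid\text{past}]\ge p_0\bar H\ge p_0hI$. Let $\delta=p_0h/(32D^2)$. For $t\le\min\{T,\delta/\gamma\}$, the conditional mean of $w(t)^{\top}Hw(t)$ is at least $p_0h\|w(0)\|^2/2$. By (5),
$$\mathbb E[\|w(T)\|^2\mid\text{past}]\le\big(1-p_0h\min\{\gamma T,\delta\}\big)\|w(0)\|^2 .$$
Iterate this bound, and apply Markov's inequality and the Borel–Cantelli lemma. $\Box$

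**Lemma 6.** *Under Assumptions 1–3, suppose that the family is subcritical. Then, for all $\gamma\ge a$ and $T>0$,*
$$\Lambda\le a-\frac{c\,\gamma}{\ln^{d+2}(e+\gamma T)} .$$
*If the family is also fragmented, then $\Lambda\le a-c\gamma$.*

*Proof:* Put $\kappa=\gamma T$. Lemma 5 covers any bounded range of $\kappa$, so we may take $\kappa$ large. Let $P=\exp(T(A_u-aI)-\kappa H)$ be the map of one slot, with blocks $P_{ji}$. It is a contraction, and it acts separately on each cluster.

*Step 1: one slot.* We claim that, for every $\eta>0$ and all large $\kappa$,
$$\mathbb E\Big[\sum_j\|P_{ji}\|^{\theta};\,K_i\text{ observable}\ \Big|\ \text{past}\Big]\le\eta.\tag{6}$$
Here $\theta=c_*\kappa^{-1}\ln^{d+2}\kappa$ in general, and $\theta=c_*/\kappa$ for a fragmented family. The constant $c_*\ge1$ may depend on $\eta$. In both cases $\theta\le1$ for large $\kappa$.

Consider first a fragmented family. By Lemma 4 and (5), $P$ has norm at most $\exp(-c\kappa m^{-d-1})$ on an observable cluster with at most $m$ agents. The left side of (6) is thus at most $m\exp(-cc_*m^{-d-1})+\bar c/m$. Choose $m$ large, and then $c_*$ large.

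In general, expand $P$ in the Dyson series about the block diagonal part of its generator. That part is dissipative. The remaining part has norm at most $D\kappa$ and couples only neighbours. So the term of order $m$ has norm at most $(D\kappa)^m/m!$, and its $i$th block column is supported on $K_i\cap B(i,m)$.

For $m\ge r:=\lceil e^2D\kappa\rceil$, this norm is at most $e^{-m}$. Let $W=K_i\cap B(i,r)$, and let $P^W$ be the exponential of the principal submatrix of the generator on $W$. The $i$th block columns of the two Dyson series agree up to order $r$. Hence
$$\|P_{ji}\|\le\|P^W\|+4e^{-r}\ \text{ for all }j,\qquad \|P_{ji}\|\le2e^{-\operatorname{dist}(i,j)}\ \text{ for }j\notin B(i,r).$$

We bound three contributions to (6).

- The agents outside $B(i,r)$ contribute at most $\sum_{m>r}2Dm^de^{-\theta m}\le\bar c\,\kappa^{d+1}e^{-\theta r/2}$. This tends to zero as $\kappa\to\infty$.
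- Let $\ell=\lceil c'\ln\kappa\rceil$. On the event that $\mathcal B_j(\ell)$ occurs for some $j\in B(i,r)$, the agents of $B(i,r)$ contribute at most $(Dr^d)^2e^{-c\ell}$, by (3). Fix $c'$ so large that this tends to zero.
- Outside that event, suppose that $K_i$ is observable. Each $j\in W$ is then joined, by open paths with at most $\ell+b$ links, either to all agents of $K_i$ or to all agents of a full cell. Lemma 4 gives $\|P^W\|\le\exp(-c\kappa/\ln^{d+1}\kappa)$. The agents of $B(i,r)$ thus contribute at most $5Dr^d\kappa^{-cc_*}$, which tends to zero if $c_*$ is large.

This proves (6).

*Step 2: several slots.* By Lemma 3, fix $k$ with $\mu_k\le1/4$. Write the map of slot $s$ as $P_s=P_s'+P_s''$, where $P_s'$ acts on the blind clusters and $P''_s$ on the observable ones. The product $P_k'\cdots P_1'$ is a contraction, and its $(j,i)$ block vanishes unless $j\in\xi^i_k$.

Expand the blocks of the other $2^k-1$ products as sums over sequences of agents, and use $(x+y)^\theta\le x^\theta+y^\theta$. Condition successively, starting with the last slot. Each factor $P'$ contributes at most $\mu_1$, and each factor $P''$ at most $\eta$. For small enough $\eta$, we obtain
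$$\mathbb E\Big[\sum_j\|(P_k\cdots P_1)_{ji}\|^\theta\ \Big|\ \omega_0\Big]\le\frac14+(\mu_1+\eta)^k-\mu_1^k\le\frac12 .$$

By the Markov property,
$$\mathbb E\sum_j\|w_j(mkT)\|^\theta\le2^{-m}\sum_j\|w_j(0)\|^\theta,\qquad m\ge0.\tag{7}$$
Markov's inequality and the Borel–Cantelli lemma give $\Lambda\le a-\ln2/(k\theta T)$. Both claims follow. $\Box$

The converse bounds concern a scalar case of (2). Suppose that each network has a set $S$ of *informed* agents. Take $n=1$ and $A=0$, with $U_i=\{0\}$ for $i\in S$ and $U_i=\mathbb R$ otherwise. Then (2) becomes
$$\dot z=-\gamma H(t)z,\tag{8}$$
where $H$ is the principal submatrix of the Laplacian on $\mathcal V\setminus S$. A set is now blind exactly when it misses $S$.

Let $\rho=-\Lambda\ge0$ be the *damping* of (8), with $\rho=\infty$ if $S=\mathcal V$. The transition matrices of (8) have nonnegative entries.

**Lemma 7.** *Under Assumptions 1 and 2, system (8) satisfies $\rho\le D\gamma$ whenever $S\ne\mathcal V$. If Assumption 3 fails for (8), then $\inf_{\mathcal G}\rho=0$ for all $\gamma$ and $T$.*

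*Proof:* We use the discrete Picone inequality. Let $z$ be a solution with positive entries, and let $f$ be a unit vector. Since $f_i^2z_j/z_i+f_j^2z_i/z_j\ge2f_if_j$,
$$\frac{d}{dt}\sum_if_i^2\ln z_i\ge-\gamma f^{\top}Hf\ge-\gamma f^{\top}\bar Hf .$$
Hence $\rho\le\gamma f^{\top}\bar Hf$. A coordinate vector gives the first claim.

If Assumption 3 fails, there are balls $B(i,m)$ that miss $S$, with $m$ arbitrarily large. By Assumption 1, some $r\in\{0,\dots,m-1\}$ satisfies $|B(i,r+1)|\le(Dm^d)^{1/m}|B(i,r)|$. The normalized indicator of $B(i,r)$ gives $\rho\le\gamma D\big((Dm^d)^{1/m}-1\big)$, which tends to zero. $\Box$

The last lemma says that even a polynomially small chance of long survival limits the almost sure damping.

**Lemma 8.** *Let Assumptions 1–3 hold for (8), and put $c_3=Dc_2+1$. For every $\beta>0$ there is $\kappa_0$ with the following property. Let $\kappa=\gamma T\ge\kappa_0$ and $k=\lceil\kappa^3\rceil$. If a network of the family has an agent $i$ with $\mathbb P(\xi^i_k\neq\emptyset)\ge k^{-\beta}$, then $\rho\le c_3/T$ on that network.*

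*Proof:* Let $\ell=\lceil\ln^2k\rceil$, so that $1\le\ell\le\kappa$ for large $\kappa$. Let $B=B(i,c_2k)$, and let $F$ be the set of links with an endpoint in $B$.

*Step 1: the cost of a route.* Let $P=e^{-\kappa H}$ be the map of one slot. A *route* is a sequence of uninformed agents, one for each switching instant. A step from $v$ to $v'$ has *cost* $-\ln P_{v'v}\ge0$. By nonnegativity of the entries, $-\ln\|\Psi\|$ is at most the total cost of any route over the same time interval.

We have $P=e^{-D\kappa}e^{\kappa(DI-H)}$, and $DI-H$ has nonnegative entries. This gives two bounds.

- (A) Waiting at an uninformed agent costs at most $D\kappa$. So does crossing a link that is on between two uninformed agents.
- (B) A step between any two agents of a blind cluster $K$ with $|K|\le\kappa$ costs at most $D|K|$.

To see (B), note that $H$ restricted to $K$ is the Laplacian $L_K$ of the cluster. If two agents are at distance $m<|K|$ in the cluster, their entry in $e^{-|K|L_K}$ is at least $e^{-D|K|}|K|^m/m!\ge e^{-D|K|}$. Multiplication by the stochastic matrix $e^{-(\kappa-|K|)L_K}$ preserves this lower bound.

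*Step 2: a favourable event.* Call a chain of length $k$ *light* if its size is at most $c_2k$ and each of its clusters has at most $\ell$ agents. By Lemma 2, the probability that some chain of length $k$ from $i$ is not light is at most $e^{-k}+k|B|e^{-c\ell}$. This decays faster than every power of $k$.

Hence there is an agent $j$ such that a light chain from $i$ to $j$ exists with probability at least $k^{-\beta}/(2|B|)$. Stationary two-state chains are reversible, so the same is true from $j$ to $i$. In both directions, the clusters of the chain lie in $B$.

Let $\mathcal A$ be the event that a light chain from $i$ to $j$ exists and that each link of $F$ receives a constant map in every run of $\ell$ consecutive slots among $1,\dots,k$. The second requirement fails with probability at most $k|F|(1-p_0^2)^\ell$. Thus, for large $k$,
$$\mathbb P(\mathcal A)\ge k^{-\beta'},\qquad\beta'=\beta+d+1 .$$
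Let $Q$ be the law of $(\omega_0,u_1,\dots,u_k)$ conditioned on $\mathcal A$.

*Step 3: a coupling with repairs.* Start the real links in any state. We generate their future together with a fictitious history $(\omega_0',u_1',\dots,u_k')$ of law $Q$. Real time is divided into *trials* and *repairs*.

A repair consists of $\ell^2$ rounds. A round ends as soon as each link of $F$ has been on in at least one slot of that round. During repairs, the real maps are drawn independently from $\pi$. Given the past, the mean length of a round is at most $1+(1+\ln|F|)/p_0$, which is at most $\ell$ for large $k$.

First draw $\omega_0'$ from its marginal under $Q$, and perform a repair. Then perform trials $s=1,\dots,k$, each lasting one slot. Let $Q_s$ be the conditional law of $u'_s$ given $(\omega_0',u'_1,\dots,u'_{s-1})$. In trial $s$, draw the real maps and $u_s'$ from a maximal coupling of $\pi$ and $Q_s$. If they differ, call the trial a *mismatch* and follow it by a repair. We call this whole procedure a *passage*.

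In every slot, the real maps have conditional law $\pi$ given all earlier draws. So the real links have the correct law. The fictitious history has law $Q$, and hence belongs to $\mathcal A$.

Let $X$ be the number of mismatches, and let $\mathrm{KL}$ denote relative entropy. As in Marton (1986), Pinsker's inequality, the Cauchy–Schwarz inequality and the chain rule give
$$\mathbb EX\le\sum_{s=1}^k\mathbb E\sqrt{\tfrac12\mathrm{KL}(Q_s\|\pi)}\le\sqrt{\tfrac k2\ln\frac1{\mathbb P(\mathcal A)}}\le\sqrt{\beta'k\ln k}.\tag{9}$$
The mean total length of the repairs is at most $\ell^3(1+\mathbb EX)$.

*Step 4: a cheap real route.* Once the passage is complete, choose a light chain $i_0=i,\dots,i_k=j$ of the fictitious history, with clusters $K^1,\dots,K^k$.

Call trial $s$ *synchronized* if $s\ge\ell$ and none of the trials $s-\ell+1,\dots,s$ is a mismatch. These $\ell$ trials are consecutive in real time, and each link of $F$ receives a constant map during them. In a synchronized trial, the real and fictitious link states therefore agree on $F$. In particular, $K^s$ is a real blind cluster. At most $\ell(X+1)$ trials are not synchronized.

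Define a route that starts at $i$ as follows.

- In a synchronized trial $s$, step from $i_{s-1}$ to $i_s$.
- In any other trial, wait.
- In the repair that follows trial $s$, move to $i_{\min\{s+\ell-1,k\}}$. For the initial repair, take $s=0$.

These rules are consistent. After the repair that follows trial $s$, the earliest possible synchronized trial is $s+\ell$, and the route is then at $i_{s+\ell-1}$, as required.

Each repair advances the route by at most $\ell$ positions along the chain. This requires a walk of at most $\ell^2$ links of $F$, all between uninformed agents. The route crosses one such link per round, in a slot in which it is on, and otherwise waits. At the end of the passage, the route is at $j$.

By (B), the synchronized trials cost at most $Dc_2k$ in total. By (A), every other slot costs at most $D\kappa$. By (9) and $\kappa\le k^{1/3}$, the mean cost of the passage is at most
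$$Dc_2k+2D\kappa\ell^3\big(1+\sqrt{\beta'k\ln k}\big)\le c_3k$$
for large $\kappa$. This holds for every initial state of the real links.

*Step 5: iteration.* The same construction gives a passage from $j$ to $i$. Perform the two passages alternately, and let $Z_m$ be the total cost of the first $m$ of them. They last at least $mk$ slots. Hence, almost surely,
$$\rho T\le\liminf_{m\to\infty}\frac{Z_m}{mk}.$$
Since $\rho$ is deterministic and $\mathbb EZ_m\le c_3mk$, Fatou's lemma gives $\rho T\le c_3$. $\Box$

## 3. Main Results

### 3.1 Distributed Observer over Markovian Graphs

We consider the observer of Kim, Lee and Shim (2020), as used by Wang and Guay (2023):
$$\dot{\hat x}_i=A\hat x_i+L_i(C_i\hat x_i-y_i)+\gamma M_i\sum_{j\in\mathcal N_i(t)}(\hat x_j-\hat x_i).\tag{10}$$
Here $L_i=V_{oi}L_{oi}$, where the columns of $V_{oi}$ form an orthonormal basis of $U_i^\perp$. For each sensor in the list, $L_{oi}$ is chosen so that $E_i=V_{oi}^{\top}AV_{oi}+L_{oi}C_iV_{oi}$ is Hurwitz.

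**Lemma 9.** *Under Assumption 2, the almost sure exponent of the estimation error of (10) is the maximum of $\Lambda$ and the spectral abscissas of the $E_i$. In particular, all errors converge to zero exponentially, almost surely, if and only if $\Lambda<0$.*

*Proof:* Let $\tilde x_i=\hat x_i-x$. The component $\tilde x_{oi}=V_{oi}^{\top}\tilde x_i$ satisfies $\dot{\tilde x}_{oi}=E_i\tilde x_{oi}$. The components $z_i=M_i\tilde x_i$ satisfy (2) with an additional term that is linear in the $\tilde x_{oj}$. The error system is thus block triangular, and Lemma 1 applies. $\Box$

We call the observer *scalable at dwell time $T$* if there is a gain $\gamma$ such that $\sup_{\mathcal G\in\mathfrak F}\Lambda(\mathcal G,\gamma,T)<0$.

**Theorem 1.** *Consider (1) and (10) under Assumptions 1–3. There is $c>0$ such that the following hold for all $\mathcal G\in\mathfrak F$, $T>0$ and $\gamma\ge\|A\|$.*

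1. *$\Lambda\le\|A\|-c\min\{\gamma,1/T\}$. Hence the observer is scalable whenever $\|A\|T<c$.*
2. *If the family is subcritical, then $\Lambda\le\|A\|-c\gamma/\ln^{d+2}(e+\gamma T)$. Hence the observer is scalable at every dwell time.*
3. *If the family is subcritical and fragmented, then $\Lambda\le\|A\|-c\gamma$. Hence one gain works for all networks and all dwell times.*

*Proof:* The bounds are those of Lemmas 5 and 6. For scalability, take $\gamma$ large. $\Box$

### 3.2 The Exact Criterion

The converse needs a structure that separates the modes.

**Assumption 4.** The matrix $A$ is block upper triangular. Each diagonal block $A_\nu$ is a real number $\alpha_\nu$ or a matrix $\left[\begin{smallmatrix}\alpha_\nu&\beta_\nu\\-\beta_\nu&\alpha_\nu\end{smallmatrix}\right]$. Each $U_i$ is a sum of some of the corresponding coordinate subspaces.

**Remark 3.** Suppose that every eigenvalue of $A$ has a single Jordan block, which is true for generic $A$. In real Jordan coordinates, every invariant subspace is then a sum of such coordinate subspaces. So Assumption 4 holds for arbitrary sensors, provided that (10) is built in these coordinates. It also holds, for any $A$ in real Jordan form, if every agent observes either the whole plant or nothing.

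We call the index $\nu$ a *mode*. Let $S_\nu$ be the set of agents $i$ for which $U_i$ does not contain the $\nu$th coordinate subspace. We disregard modes with $S_\nu=\mathcal V$ in every network, since they do not appear in (2).

Let $\rho_\nu$ be the damping of (8) with $S=S_\nu$, and define the *guaranteed damping*
$$\rho^*_\nu(\gamma,T)=\inf_{\mathcal G\in\mathfrak F}\rho_\nu(\mathcal G,\gamma,T).$$
The mode is *covered* if the distance from an agent to $S_\nu$ is bounded over the family. It is *subcritical* if the family is subcritical when "blind" means "disjoint from $S_\nu$".

**Theorem 2.** *Consider (1) and (10) under Assumptions 1, 2 and 4. Then*
$$\sup_{\mathcal G\in\mathfrak F}\Lambda=\max_\nu\,(\alpha_\nu-\rho_\nu^*).\tag{11}$$
*There are $c,\bar c>0$ such that, for every mode and all $\gamma,T>0$, the following hold.*

- *(a) If the mode is not covered, then $\rho^*_\nu=0$.*
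- *(b) If it is covered and not subcritical, then*
$$c\min\{\gamma,1/T\}\le\rho_\nu^*\le\bar c\min\{\gamma,1/T\}.$$
- *(c) If it is covered and subcritical, then*
$$\frac{c\,\gamma}{\ln^{d+2}(e+\gamma T)}\le\rho_\nu^*\le D\gamma .$$
*If the family is also fragmented, the lower bound improves to $c\gamma$.*

*Proof:* Group the coordinates of (2) by modes. Under Assumption 4, the system is block triangular. Its $\nu$th diagonal block has transition matrix $\Psi_\nu(t)\otimes e^{A_\nu t}$, where $\Psi_\nu$ is the transition matrix of (8) with $S=S_\nu$. Since $\|e^{A_\nu t}\|=e^{\alpha_\nu t}$, Lemma 1 gives $\Lambda=\max_\nu(\alpha_\nu-\rho_\nu)$, and (11) follows. This separation is the almost sure counterpart of the one in Koo, Lee and Shim (2026).

A mode is covered exactly when Assumption 3 holds for its system (8). Lemma 7 gives (a), and also $\rho^*_\nu\le D\gamma$ in all cases. Lemmas 5 and 6, applied with $a=0$, give the lower bounds in (b) and (c).

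It remains to prove $\rho_\nu^*\le\bar c/T$ in case (b). By Lemma 3, for every large $k$ some network has an agent with $\mathbb P(\xi^i_k\ne\emptyset)\ge k^{-2d-1}$. Lemma 8 with $\beta=2d+1$ then gives $\rho^*_\nu\le c_3/T$ whenever $\gamma T$ exceeds some constant $\kappa_1$. If $\gamma T\le\kappa_1$, then $\rho_\nu^*\le D\gamma\le D\kappa_1/T$. $\Box$

**Theorem 3.** *Under Assumptions 1, 2 and 4, the observer (10) is scalable at every dwell time if and only if*

- *(i) every mode with $\alpha_\nu\ge0$ is covered, and*
- *(ii) every mode with $\alpha_\nu>0$ is subcritical.*

*If (i) fails, the observer is scalable at no dwell time.*

*Suppose that (i) holds and (ii) fails, and let $\alpha_*>0$ be the largest $\alpha_\nu$ among the modes that are not subcritical. Then the observer is scalable for $T<c/\alpha_*$. For $T>\bar c/\alpha_*$, every gain gives $\Lambda>0$ on some network of the family.*

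*Proof:* We examine the terms of (11). A mode with $\alpha_\nu<0$ always gives a negative term. A mode with $\alpha_\nu\ge0$ that is not covered never does. A covered mode with $\alpha_\nu=0$ always does, because $\rho_\nu^*>0$.

Now consider a covered mode with $\alpha_\nu>0$. If it is subcritical, then $\rho^*_\nu\to\infty$ as $\gamma\to\infty$, for each $T$. Otherwise $\rho_\nu^*\le\bar c/T$ for all $\gamma$, and $\rho^*_\nu\ge c/T$ for $\gamma\ge1/T$. All claims follow. $\Box$

**Remark 4.** A mean-square analysis cannot reveal case (c). An agent outside $S_\nu$ stays isolated for $k$ slots with probability at least $p_0^{Dk}$. Mean-square convergence therefore requires $2\alpha_\nu T\le D\ln(1/p_0)$ in every case. Under slow switching, the convergence in case (c) holds almost surely and for the low-order moment in (7), but it fails in mean square.

**Remark 5.** In case (b), removing links helps. Suppose that the agents ignore all links between different cells of Lemma 2, applied to that mode. Each cell is full in a fraction at least $p_0^{Db}$ of the slots, so Lemma 4 gives $\rho_\nu\ge c\gamma$. The guaranteed damping thus improves by a factor of order $\gamma T$ when $\gamma T$ is large. In the averaged model, removing links can never improve it. This repair needs knowledge of the graph and of the sensor locations, which (10) does not use.

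## 4. Examples

In both examples, each link is on with probability $p\in(0,1)$, independently over links and slots. The plant has spectral abscissa $\alpha>0$. The agents of a set $S$ observe the whole plant, and the others measure nothing. The transition matrix of (2) is then the Kronecker product of that of (8) with $e^{At}$, so $\Lambda=\alpha-\rho$ in any coordinates.

### 4.1 Example 1: A square grid

Consider the grids $\{0,\dots,L-1\}^2$ with $L\ge2$ and $N=L^2$. Let $S$ consist of the agents whose two coordinates are multiples of $4$. Assumptions 1–3 hold with $D=5$, $d=2$ and $R=6$.

**Proposition 1.** *There are $0<p_1<p_2<1$ with the following properties.*

1. *If $p>p_2$, the observer is scalable at every dwell time.*
2. *If $p<p_1$, there are $c,\bar c>0$, depending only on $p$, such that the observer is scalable for $\alpha T<c$. For $\alpha T>\bar c$, we have $\Lambda>0$ for all $\gamma\le e^{cN}/T$, and $\Lambda<0$ for all $\gamma\ge\alpha e^{\bar cN}$.*

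*Proof:* By (3), $\mu_1\le\sum_{m\ge1}(1-p^{Db})^{m/b}$, which is less than $1$ for $p$ near $1$. Lemma 3 and Theorem 1 give part 1.

In part 2, scalability follows from Lemma 5 applied to (8). All links are on with probability at least $p^{2N}$, so $\rho\ge p^{2N}h\gamma$. This gives the claim for large gains. It remains to prove that $\rho\le\bar c/T$ when $\gamma T\le e^{cN}$.

Agents with a coordinate congruent to $2$ modulo $4$ are uninformed and have no informed neighbour. For large $N$, they contain a self-avoiding path $v_1,v_2,\dots$ with at least $N/10$ agents, which runs back and forth along every fourth row.

Group the slots into blocks of $g=\lceil p^{-3/2}\rceil$. Consider the sites $(j,s)$ with $1\le j\le M$, $s\ge0$ and $j+s$ even. Call the bond from $(j,s)$ to $(j\pm1,s+1)$ *good* if two conditions hold during block $s+1$: the link $\{v_j,v_{j\pm1}\}$ is on at least once, and no open path of two links ever starts at $v_j$ or $v_{j\pm1}$.

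The second condition keeps the clusters of both agents blind. An oriented path of good bonds therefore yields a chain. A bond is bad with probability at most $\eta=(1-p)^g+24gp^2$, which tends to zero with $p$. There is an absolute constant $\Delta$ such that any $m$ bonds include at least $m/\Delta$ bonds that depend on disjoint sets of link variables.

We use the standard contour argument (Durrett, 1984). Suppose that no good oriented path joins level $0$ to level $k$. The upper boundary of the set of sites reached from level $0$ then contains a dual path, with distinct edges, from the left side of the strip to the right side. It has at most $k+1$ possible starting points. If it has $m\ge M-1$ steps, at least $m/2$ of them go to the right, and each of these crosses a bad bond.

Choose $p_1$ so that $4\eta^{1/(2\Delta)}\le1/2$ for all $p<p_1$. The probability of such a dual path is then at most
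$$(k+1)\sum_{m\ge M-1}4^m\eta^{m/(2\Delta)}\le4(k+1)2^{-M}.$$
This is at most $1/2$ for $M=\lceil\log_2(8(k+1))\rceil$.

Consequently, if $k$ is large and $M\le N/10$, some agent satisfies $\mathbb P(\xi^i_k\neq\emptyset)\ge1/(2M)\ge1/k$. Lemma 8 with $\beta=1$ gives $\rho\le c_3/T$ for large $N$ and $\kappa_1\le\gamma T\le e^{cN}$, where $\kappa_1$ is a constant. In the remaining cases $\gamma T$ is bounded, and $\rho\le D\gamma$ suffices. $\Box$

### 4.2 Example 2: Rare links and a local majority of sensors

Unreliable links alone do not force fast switching.

**Proposition 2.** *Under Assumption 1, suppose that every uninformed agent has more informed than uninformed neighbours. If $p$ is small enough in terms of $D$, then one gain gives $\sup_{\mathcal G,T}\Lambda<0$.*

*Proof:* Assumption 3 holds with $R=1$. At most $(eD)^m$ subtrees with $m$ vertices contain a given agent. Hence $\mathbb P(|K_i|\ge m)\le(eD)^mp^{m-1}$. For small $p$, the family is therefore fragmented, and $\mathbb E[|K_i|;|K_i|\ge3]=O(p^2)$.

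Suppose that an uninformed agent $i$ has $n_0$ uninformed and $n_1>n_0$ informed neighbours. Then
$$\mathbb E|\xi_1^i|\le(1-p)^{n_0+n_1}+2n_0p+O(p^2)=1-(n_1-n_0)p+O(p^2).$$
Thus $\mu_1<1$ for small $p$. Lemma 3 and part 3 of Theorem 1 complete the proof. $\Box$

For instance, the hypothesis holds on the grids $\{0,\dots,2L\}^3$ if the uninformed agents are those whose first two coordinates are odd. These agents form arbitrarily long connected lines.

## 5. Conclusion

For the common-gain observer on undirected Markovian networks of polynomial growth, and for plants in modal form, we have determined exactly when size-independent almost sure convergence needs fast switching. Provided that all modes that are not asymptotically stable are covered, it is needed precisely when the epidemic of some exponentially unstable mode fails to die out exponentially fast. The admissible dwell time is then inversely proportional to the largest growth rate of such a mode, up to constants.

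For plants without a modal form, only the sufficient conditions have been proved. The converse for those plants, the case of directed links, and the optimal logarithmic factor in Theorem 2(c) remain open.
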